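\documentclass[11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\vA}{\vect{A}}
\newcommand{\vC}{\vect{C}}
\newcommand{\vD}{\vect{D}}
\newcommand{\ve}{\vect{e}}
\newcommand{\vt}{\vect{t}}
\newcommand{\vx}{\vect{x}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the observer normal form for strongly observable linear time-invariant multivariable systems}
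\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
State estimation under unknown inputs becomes much easier once the plant is written in triangular coordinates. Niederwieser, Tranninger, Seeber and Reichhartinger showed that such coordinates exist for every strongly observable linear time-invariant system with independent outputs and no direct feed-through. Their proof starts from the special coordinate basis and corrects it by solving block Toeplitz systems of equations. In this article, the same theorem is proven by a single induction on the system order. The system is reduced to the kernel of its output matrix, and each chain of basis vectors of the reduced system is then extended by one vector. The triangular structure and the ordering of the subsystems both arise because new chains are listed last. The proof uses no canonical form and needs only the completion of bases and the existence of a complex eigenvector. A fourth-order example illustrates the construction.
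\end{abstract}

\section{Introduction}\label{sec:introduction}

Disturbances and faults are commonly modelled as unknown inputs, and an observer then has to recover the state without access to them. For linear time-invariant (LTI) systems, the property which makes the state recoverable from the output is strong observability \citep{Hautus1983}. Turning this property into an observer usually begins with a change of coordinates.

The classical canonical forms of \citet{Luenberger1967} disregard the way in which the unknown inputs enter. The canonical form of \citet{Morse1973}, for which \citet{ChenRespondek2021} give a simplified construction, splits a strongly observable system into decoupled chains of integrators. It does so with the help of state feedback through the input channels, which is not available if the inputs are unknown. The special coordinate basis \citep{Sannuti1987,Chen2004} needs no feedback, but its chains are coupled in their last equations, and these couplings need not be triangular.

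\citet[Theorem~3.1]{Niederwieser2021} proved that the couplings can be made triangular up to an output injection, with the chains sorted by length. They used this \emph{observer normal form} to design a higher-order sliding mode observer of the same order as the plant. Their proof has two stages. The first one runs the iterative decomposition behind the special coordinate basis and refers to \citet[Section~5.3]{Chen2004} for its correctness. The second one inverts a reduced observability matrix and obtains the coupling coefficients from linear systems with Toeplitz blocks, whose solvability is shown by repeated Schur complements. The invertibility of the transformation and the structure of the three system matrices are then checked one by one. No simpler proof of this theorem is known to the present author.

The contribution of this article is a self-contained proof of the same theorem, under the same assumptions, in which one induction replaces both stages. The coupling coefficients are never solved for, and no auxiliary output injection, matrix power or determinant is computed.

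The ingredients of the induction are classical. Passing to a smaller system on the kernel of the output matrix is the idea of the structure algorithm of \citet{Silverman1969} in the version of \citet{Emami1982}. The subspace $\cK'$ below is the first iterate of the invariant subspace algorithm \citep{Basile1969,Wonham1985}. \citet{Verdier2012} develops a closely related coordinate-free reduction of matrix pencils, which goes back to \citet{Wong1974}, and chooses bases inductively to reach the Kronecker form. Extending chains which were found in a subspace is the method of the proof of the Jordan form by \citet{Filippov1971}. The observation added here is that a projection along unknown-input directions makes such an induction deliver the triangular couplings and the ordering at once.

Section~\ref{sec:problem} fixes the assumptions and Section~\ref{sec:form} states the theorem. Section~\ref{sec:transformation} and Appendix~\ref{app:lemma} contain the entire proof. An example is worked out in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} gives a summary.

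\subsection{Preliminaries}

All vector spaces are real and finite-dimensional, except for the complexification $\mathcal{V}_{\mathbb{C}}$ of a space $\mathcal{V}$. A linear map and its complex extension share one symbol. The span of the empty set is $\{\vect{0}\}$. Unit vectors of suitable dimension are written $\ve_i$, and $\vect{I}_i$ is the identity matrix of size $i$.

A \emph{chain} of length $\mu_j\geq 1$ is an ordered list of vectors $(\vt_{j,1},\dots,\vt_{j,\mu_j})$. Its first vector is its \emph{head} and its last vector is its \emph{tail}. For $\mu_j=1$ the two coincide.

\section{Problem statement}\label{sec:problem}

The object of study is the system
\begin{align}\label{eq:system}
\dot{\vx}=\vA\vx+\vD\vect{\Delta},\qquad \vect{y}=\vC\vx,
\end{align}
with state $\vx\in\mathbb{R}^n$, unknown input $\vect{\Delta}\in\mathbb{R}^m$ and output $\vect{y}\in\mathbb{R}^p$. As in \citet{Niederwieser2021}, it is assumed that $\rank\vD=m$, that $\rank\vC=p$, and that the system is strongly observable, which means
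\begin{align}\label{eq:rosenbrock}
\rank\begin{bmatrix} s\vect{I}_n-\vA & -\vD\\ \vC & \vect{0}\end{bmatrix}=n+m\qquad\text{for all } s\in\mathbb{C}.
\end{align}
With $\cD=\im\vD$ and $\cK=\ker\vC$, this implies
\begin{align}\label{eq:condition}
\vx\in\cK_{\mathbb{C}},\quad s\in\mathbb{C},\quad s\vx-\vA\vx\in\cD_{\mathbb{C}}
\qquad\Longrightarrow\qquad \vx=\vect{0}.
\end{align}
Indeed, if $\vC\vx=\vect{0}$ and $s\vx-\vA\vx=\vD\vect{\delta}$, then $(\vx,\vect{\delta})$ lies in the kernel of the matrix in \eqref{eq:rosenbrock}.

Condition \eqref{eq:condition} makes sense for any \emph{quadruple} $(\cX,\vA,\cD,\cK)$ consisting of a space $\cX$, a linear map $\vA\colon\cX\to\cX$ and two subspaces $\cD,\cK\subseteq\cX$. The task is to derive the normal form of the next section directly from this condition.

\section{Observer normal form}\label{sec:form}

The result to be proven is stated in

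\begin{theorem}[{\citealp[Theorem~3.1]{Niederwieser2021}}]\label{thm:main}
Suppose that system \eqref{eq:system} satisfies $\rank\vC=p$ and \eqref{eq:rosenbrock}. Then there are integers
\begin{align}\label{eq:orders}
\mu_1\geq\mu_2\geq\dots\geq\mu_p>0,\qquad \mu_1+\dots+\mu_p=n,
\end{align}
and invertible matrices $\vect{T}\in\mathbb{R}^{n\times n}$ and $\vect{\Gamma}\in\mathbb{R}^{p\times p}$ such that $\bar{\vx}=\vect{T}^{-1}\vx$ and $\bar{\vect{y}}=\vect{\Gamma}\vect{y}$ obey
\begin{align*}
\dot{\bar{\vx}}=\bar{\vA}\bar{\vx}+\bar{\vD}\vect{\Delta},\qquad \bar{\vect{y}}=\bar{\vC}\bar{\vx},
\end{align*}
with matrices of the following structure. The $\mu_k\times\mu_j$ block of $\bar{\vA}$ in position $(k,j)$ is
\begin{align}\label{eq:Abar}
\bar{\vA}_{k,j}=\begin{bmatrix}\vect{\alpha}_{k,j} & \vect{M}_{k,j}\end{bmatrix},\qquad
\vect{M}_{k,j}=
\begin{cases}
\vect{0} & \text{if } k<j,\\[4pt]
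\begin{bmatrix}\vect{I}_{\mu_j-1}\\ \vect{0}\T\end{bmatrix} & \text{if } k=j,\\[12pt]
\ve_{\mu_k}\begin{bmatrix}\beta_{j,k,1}&\cdots&\beta_{j,k,\mu_j-1}\end{bmatrix} & \text{if } k>j,
\end{cases}
\end{align}
for some $\vect{\alpha}_{k,j}\in\mathbb{R}^{\mu_k}$ and $\beta_{j,k,l}\in\mathbb{R}$, where $\vect{M}_{k,j}$ is absent if $\mu_j=1$. With the same partition of the state,
\begin{align}\label{eq:DCbar}
\bar{\vD}=\begin{bmatrix}\ve_{\mu_1}\bar{\vect{d}}_1\T\\ \vdots\\ \ve_{\mu_p}\bar{\vect{d}}_p\T\end{bmatrix},\qquad
\bar{\vC}=\diag\big(\ve_1\T,\dots,\ve_1\T\big),
\end{align}
for some $\bar{\vect{d}}_k\in\mathbb{R}^m$.
\end{theorem}

The transformations are constructed, and the theorem is proven, in Section~\ref{sec:transformation}.

\begin{remark}
Let $\equiv$ denote equality up to a linear function of the output. Then the $k$th subsystem has the output $\bar{y}_k=\bar{x}_{k,1}$ and reads
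\begin{align*}
\dot{\bar{x}}_{k,l}\equiv\bar{x}_{k,l+1}\quad(l<\mu_k),\qquad
\dot{\bar{x}}_{k,\mu_k}\equiv\sum_{j<k}\sum_{l=1}^{\mu_j-1}\beta_{j,k,l}\,\bar{x}_{j,l+1}+\bar{\vect{d}}_k\T\vect{\Delta}.
\end{align*}
The sliding mode observer of \citet[Section~3.2]{Niederwieser2021} is built from this structure alone. It can therefore be combined with the transformation given below.
\end{remark}

\section{Transformation into observer normal form}\label{sec:transformation}

The columns of $\vect{T}$ are obtained as a basis of the state space which is arranged in chains, one for each subsystem. Section~\ref{ssec:algorithm} defines this basis, and Section~\ref{ssec:existence} derives the theorem from its properties.

\subsection{Description of the recursive algorithm}\label{ssec:algorithm}

The algorithm takes a quadruple $(\cX,\vA,\cD,\cK)$ satisfying \eqref{eq:condition} and returns a list of chains. For $\cX=\{\vect{0}\}$ the list is empty. Otherwise, three steps are carried out.

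\subsubsection*{Step 1: Reduction to the subspace $\cK$}

Choose a subspace $\cU$ with $\cD=(\cD\cap\cK)\oplus\cU$. Since $\cU\cap\cK=\{\vect{0}\}$, there is a projection $\vect{Q}$ of $\cX$ onto $\cK$ which vanishes on $\cU$. Define the reduced quadruple by
\begin{align}\label{eq:reduction}
\cX'=\cK,\qquad \vA'=\vect{Q}\vA|_{\cK},\qquad \cD'=\cD\cap\cK,\qquad
\cK'=\{\vx\in\cK:\ \vA\vx\in\cK\oplus\cU\}.
\end{align}

\subsubsection*{Step 2: Extension of the chains of the reduced quadruple}

Apply the algorithm to $(\cX',\vA',\cD',\cK')$ and call the resulting chains $(\vt'_{j,1},\dots,\vt'_{j,\mu'_j})$, $j=1,\dots,q$. Give each of them a new head by setting $\mu_j=\mu'_j+1$ and
\begin{align}\label{eq:extension}
(\vt_{j,1},\vt_{j,2},\dots,\vt_{j,\mu_j})=(\vA\vt'_{j,1},\ \vt'_{j,1},\dots,\vt'_{j,\mu'_j}).
\end{align}
The new head is formed with $\vA$, not with $\vA'$.

\subsubsection*{Step 3: Completion by chains of length one}

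Add a basis of $\cU$ to the vectors in \eqref{eq:extension}, and complete the result to a basis of $\cX$. Each vector added in this step is a chain of length one. List these chains after the $q$ chains of Step~2.

\subsection{Existence of the transformation}\label{ssec:existence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The required properties of the chains are collected in

\begin{lemma}\label{lem:chains}
For every quadruple $(\cX,\vA,\cD,\cK)$ satisfying \eqref{eq:condition}, the following holds.
\begin{enumerate}[label=\alph*)]
\item The algorithm is well defined and terminates. The vectors $\vt_{j,l}$ which it returns form a basis of $\cX$, and $\mu_1\geq\mu_2\geq\cdots$.
\item The vectors $\vt_{j,l}$ with $l\geq2$ span $\cK$.
\item The subspace $\cD$ is contained in the span of the tails.
\item $\vA\vt_{j,l+1}-\vt_{j,l}\in\spn\{\vt_{k,\mu_k}:k>j\}$ for all $j$ and $1\leq l<\mu_j$.
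\end{enumerate}
\end{lemma}

The lemma is proven in Appendix~\ref{app:lemma}. Apply it to $(\mathbb{R}^n,\vA,\im\vD,\ker\vC)$. By a) and b), the heads are a basis of a complement of $\ker\vC$. Hence there are exactly $p$ chains, their lengths satisfy \eqref{eq:orders}, and $\vC$ maps the heads to a basis of $\mathbb{R}^p$. Thus
\begin{align}\label{eq:transformation}
\vect{T}=\left[\begin{array}{ccc|c|ccc}\vt_{1,1}&\cdots&\vt_{1,\mu_1}&\cdots&\vt_{p,1}&\cdots&\vt_{p,\mu_p}\end{array}\right],\qquad
\vect{\Gamma}=\begin{bmatrix}\vC\vt_{1,1}&\cdots&\vC\vt_{p,1}\end{bmatrix}^{-1}
\end{align}
are well defined and invertible. By b) and c), the matrices $\bar{\vC}=\vect{\Gamma}\vC\vect{T}$ and $\bar{\vD}=\vect{T}^{-1}\vD$ have the form \eqref{eq:DCbar}. By d), there are real numbers $\beta_{j,k,l}$ with
\begin{align*}
\vA\vt_{j,l+1}=\vt_{j,l}+\sum_{k>j}\beta_{j,k,l}\,\vt_{k,\mu_k},\qquad 1\leq l<\mu_j.
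\end{align*}
These identities state, column by column, that $\bar{\vA}=\vect{T}^{-1}\vA\vect{T}$ contains the blocks $\vect{M}_{k,j}$ of \eqref{eq:Abar}. The remaining columns of $\bar{\vA}$ are unrestricted and define the vectors $\vect{\alpha}_{k,j}$.
\end{proof}

\begin{remark}\label{rem:zeros}
Beyond the statement of the theorem, the algorithm of \citet{Niederwieser2021} yields $\beta_{j,k,l}=0$ for $l<\mu_k$. These zeros are retained here. For the transformation \eqref{eq:transformation}, exactly $m$ of the vectors $\bar{\vect{d}}_k$ are non-zero, and
\begin{align*}
\beta_{j,k,l}=0\qquad\text{whenever } l\leq\mu_k \text{ or } \bar{\vect{d}}_k=\vect{0}.
\end{align*}
This is shown in Appendix~\ref{app:zeros} and is not needed for Theorem~\ref{thm:main}.
\end{remark}

\section{Example}\label{sec:example}

Let $n=4$, $m=p=2$ and
\begin{align*}
\vA=\begin{bmatrix}0&0&1&0\\0&0&0&1\\0&0&0&2\\1&0&0&1\end{bmatrix},\qquad
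\vD=\begin{bmatrix}0&0\\1&0\\1&0\\0&1\end{bmatrix},\qquad
\vC=\begin{bmatrix}1&0&0&0\\0&1&0&0\end{bmatrix}.
\end{align*}
Then $\cK=\spn\{\ve_3,\ve_4\}$ and $\cD=\{\vx: x_1=0,\ x_2=x_3\}$. For $\vx=a\ve_3+b\ve_4$, the vector $\vA\vx-s\vx$ has the entries $a$, $b$, $2b-sa$, $b-sb$. It lies in $\cD_{\mathbb{C}}$ only if $a=b=0$. Since $\rank\vD=2$, the system is strongly observable.

\subsubsection*{Step 1: Reduction to the subspace $\cK$}

Take $\cU=\spn\{\ve_2+\ve_3\}$ and $\vect{Q}\vx=(x_3-x_2)\ve_3+x_4\ve_4$. This gives
\begin{align*}
\vA'\ve_3=\vect{0},\qquad \vA'\ve_4=\ve_3+\ve_4,\qquad \cD'=\cK'=\spn\{\ve_4\}.
\end{align*}

\subsubsection*{Step 2: Extension of the chains of the reduced quadruple}

A second reduction leads to $\cX''=\cD''=\spn\{\ve_4\}$ and $\cK''=\{\vect{0}\}$, with the single chain $(\ve_4)$. Extension with $\vA'$ gives the chain $(\ve_3+\ve_4,\ \ve_4)$, which is already a basis of $\cX'$. Extension with $\vA$ gives
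\begin{align*}
(\vt_{1,1},\vt_{1,2},\vt_{1,3})=(\ve_1+\ve_2+2\ve_3+\ve_4,\ \ve_3+\ve_4,\ \ve_4).
\end{align*}

\subsubsection*{Step 3: Completion by chains of length one}

The vector $\vt_{2,1}=\ve_2+\ve_3$ spans $\cU$ and completes the basis. Hence $\mu_1=3$, $\mu_2=1$ and
\begin{align*}
\vect{T}=\left[\begin{array}{ccc|c}1&0&0&0\\1&0&0&1\\2&1&0&1\\1&1&1&0\end{array}\right],\qquad
\vect{\Gamma}=\begin{bmatrix}1&0\\-1&1\end{bmatrix}.
\end{align*}
The transformed matrices are
\begin{align*}
\bar{\vA}=\left[\begin{array}{rrr|r}2&1&0&1\\-1&0&1&-1\\1&0&0&0\\\hline-1&0&1&-1\end{array}\right],\qquad
\bar{\vD}=\left[\begin{array}{cc}0&0\\0&0\\0&1\\\hline1&0\end{array}\right],\qquad
\bar{\vC}=\left[\begin{array}{ccc|c}1&0&0&0\\0&0&0&1\end{array}\right].
\end{align*}
The only non-zero coupling coefficient is $\beta_{1,2,2}=1$. It records the vector $\vA\ve_4-\vA'\ve_4=\vt_{2,1}$ which the projection removed in Step~1.

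\section{Conclusion}\label{sec:conclusion}

The observer normal form of a strongly observable system \eqref{eq:system} with independent outputs has been derived by one induction on the system order. The argument also shows why the form is triangular. Whatever the projection removes from a chain relation lies in $\cU$, and the basis vectors of $\cU$ start new chains, which are shorter than all existing ones and are listed after them. The construction permits any choice of complements. How these choices affect the numerical conditioning has not been studied here.

\appendix

\section{Proof of Lemma~\ref{lem:chains}}\label{app:lemma}

The proof is by induction on $\dim\cX$. For $\cX=\{\vect{0}\}$ there is nothing to show. Let $\cX\neq\{\vect{0}\}$. Then $\cK\neq\cX$, since otherwise a complex eigenvector of $\vA$ would violate \eqref{eq:condition}. Hence $\dim\cX'<\dim\cX$.

The projection $\vect{Q}$ fixes $\cK$ and vanishes on $\cU$, so \eqref{eq:reduction} gives
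\begin{align}\label{eq:key}
\vA\vx-\vA'\vx\in\cU\qquad\text{for all }\vx\in\cK'.
\end{align}
If $\vx\in\cK'_{\mathbb{C}}$ and $s\vx-\vA'\vx\in\cD'_{\mathbb{C}}$, then \eqref{eq:key} yields $s\vx-\vA\vx\in\cD'_{\mathbb{C}}+\cU_{\mathbb{C}}=\cD_{\mathbb{C}}$, and so $\vx=\vect{0}$. The reduced quadruple therefore satisfies \eqref{eq:condition}. By induction, its chains have the four properties of the lemma, referred to as a$'$) to d$'$).

\begin{enumerate}[label=\alph*)]
\item By a$'$), the vectors $\vt'_{j,l}$ are a basis of $\cK$. Suppose that $\sum_j c_j\vA\vt'_{j,1}\in\cK\oplus\cU$. Then $\sum_j c_j\vt'_{j,1}\in\cK'$ by \eqref{eq:reduction}, and b$'$) forces all $c_j$ to be zero. Thus the new heads are linearly independent modulo $\cK\oplus\cU$. The vectors in \eqref{eq:extension} together with a basis of $\cU$ are therefore linearly independent, and Step~3 can be carried out. The lengths $\mu'_1+1,\dots,\mu'_q+1,1,\dots,1$ are non-increasing.

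\item The vectors $\vt_{j,l}$ with $l\geq2$ are exactly the vectors of the reduced chains, which span $\cK$.

\item Step~2 does not change the tails. By c$'$), $\cD'$ lies in the span of the tails with index $k\leq q$. By Step~3, $\cU$ lies in the span of the tails with index $k>q$. The claim follows from $\cD=\cD'\oplus\cU$.

\item Only chains with $j\leq q$ are concerned. For $l=1$, the difference is zero by \eqref{eq:extension}. For $l\geq2$,
\begin{align}\label{eq:split}
\vA\vt_{j,l+1}-\vt_{j,l}=\big(\vA'\vt'_{j,l}-\vt'_{j,l-1}\big)+\big(\vA\vt'_{j,l}-\vA'\vt'_{j,l}\big).
\end{align}
By d$'$), the first bracket is a combination of the tails with $j<k\leq q$. By b$'$), $\vt'_{j,l}\in\cK'$, so the second bracket lies in $\cU$ by \eqref{eq:key}. It is thus a combination of tails with $k>q\geq j$. \qed
\end{enumerate}

\section{Proof of the statements in Remark~\ref{rem:zeros}}\label{app:zeros}

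Call a chain \emph{driven} if it was started, at some level of the recursion, by a basis vector of the subspace $\cU$ of that level. From $\cD=\cD'\oplus\cU$ it follows by induction that the tails of the driven chains are a basis of $\cD$. Hence there are $m$ driven chains, and $\bar{\vect{d}}_k\neq\vect{0}$ holds exactly for these.

It remains to show that $\vA\vt_{j,l+1}-\vt_{j,l}$ is a combination of tails of driven chains with $\mu_k<l$. For $l=1$ this vector is zero. For $l\geq2$, the first bracket in \eqref{eq:split} involves, by induction, only driven chains with $\mu'_k<l-1$, that is, with $\mu_k<l$. The second bracket lies in $\cU$ and so involves only driven chains with $\mu_k=1<l$. \qed

\begin{thebibliography}{99}

\bibitem[Basile and Marro(1969)]{Basile1969}
Basile, G., \& Marro, G. (1969). Controlled and conditioned invariant subspaces in linear system theory. \emph{Journal of Optimization Theory and Applications}, 3, 306--315.

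\bibitem[Chen et~al.(2004)]{Chen2004}
Chen, B.~M., Lin, Z., \& Shamash, Y. (2004). \emph{Linear systems theory: A structural decomposition approach}. Birkh\"auser.

\bibitem[Chen and Respondek(2021)]{ChenRespondek2021}
Chen, Y., \& Respondek, W. (2021). From Morse triangular form of ODE control systems to feedback canonical form of DAE control systems. arXiv:2103.14913.

\bibitem[Emami-Naeini and Van~Dooren(1982)]{Emami1982}
Emami-Naeini, A., \& Van~Dooren, P. (1982). Computation of zeros of linear multivariable systems. \emph{Automatica}, 18, 415--430.

\bibitem[Filippov(1971)]{Filippov1971}
Filippov, A.~F. (1971). A short proof of the theorem on reduction of a matrix to Jordan form. \emph{Moscow University Mathematics Bulletin}, 26, 70--71.

\bibitem[Hautus(1983)]{Hautus1983}
Hautus, M.~L.~J. (1983). Strong detectability and observers. \emph{Linear Algebra and its Applications}, 50, 353--368.

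\bibitem[Luenberger(1967)]{Luenberger1967}
Luenberger, D.~G. (1967). Canonical forms for linear multivariable systems. \emph{IEEE Transactions on Automatic Control}, 12, 290--293.

\bibitem[Morse(1973)]{Morse1973}
Morse, A.~S. (1973). Structural invariants of linear multivariable systems. \emph{SIAM Journal on Control}, 11, 446--465.

\bibitem[Niederwieser et~al.(2021)]{Niederwieser2021}
Niederwieser, H., Tranninger, M., Seeber, R., \& Reichhartinger, M. (2021). Higher-order sliding mode observer design for linear time-invariant multivariable systems based on a new observer normal form. arXiv:2107.12846.

\bibitem[Sannuti and Saberi(1987)]{Sannuti1987}
Sannuti, P., \& Saberi, A. (1987). Special coordinate basis for multivariable linear systems: Finite and infinite zero structure, squaring down and decoupling. \emph{International Journal of Control}, 45, 1655--1704.

\bibitem[Silverman(1969)]{Silverman1969}
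Silverman, L.~M. (1969). Inversion of multivariable linear systems. \emph{IEEE Transactions on Automatic Control}, 14, 270--276.

\bibitem[Verdier(2012)]{Verdier2012}
Verdier, O. (2012). Reduction and normal forms of matrix pencils. arXiv:1205.1138.

\bibitem[Wong(1974)]{Wong1974}
Wong, K.-T. (1974). The eigenvalue problem $\lambda Tx+Sx$. \emph{Journal of Differential Equations}, 16, 270--280.

\bibitem[Wonham(1985)]{Wonham1985}
Wonham, W.~M. (1985). \emph{Linear multivariable control: A geometric approach} (3rd ed.). Springer.

\end{thebibliography}

\end{document}
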